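\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\begin{document}

\title{Optimal rates for approximating the whole Pareto front\\ by Frank-Wolfe-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many linear minimizations over the feasible set are needed to approximate the whole Pareto front of $m\geq2$ smooth, strongly convex objectives to accuracy $\eps$. Over a strongly convex set, minimizing one weighted sum of the objectives is known to cost $\Theta(\eps^{-1/4})$ linear minimizations, and resolving the front takes $\Theta(\eps^{-(m-1)/2})$ points. We show that these two costs need not multiply. If the Hessians are Lipschitz continuous, an adaptive Frank-Wolfe-type method approximates the whole front with $\Oc(\eps^{-(m-1)/2})$ linear minimizations, a constant number per point, wherever the unconstrained Pareto set lies. For two objectives, this is a rate of $\Oc(1/k^2)$ for the entire front. More generally, over $(\alpha,q)$-uniformly convex sets, we prove that the optimal dimension-free complexity is (i) $\Theta(\eps^{-\frac{m-1}{2}-\frac{q-2}{q+2}})$ when the Hessians are Lipschitz continuous, and (ii) $\Theta(\eps^{-\frac{m-1}{2}-\frac{q-1}{q+2}})$ when only the gradients are. The lower bounds hold for all randomized methods. Thus smoothness of the Hessians, which does not change the complexity of one weighted sum, changes the complexity of the front.
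\\[2mm]
{\bf keywords:} Frank-Wolfe method; linear minimization oracle; Pareto front; uniformly convex set; oracle complexity; lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the multiobjective problem
\begin{equation}\label{prob}
\min_{x\in\X}F(x)=(F_1(x),\ldots,F_m(x)),\qquad m\geq2,
\end{equation}
where $\X$ is a nonempty compact convex subset of the Euclidean space $\R^n$. The set $\X$ is accessed only through a linear minimization oracle, which for $w\in\R^n$ returns a minimizer $\LMO(w)$ of $\inner{w}{\cdot}$ over $\X$. We want to approximate all Pareto points. A finite set $P\subset\X$ is called an {\it $\eps$-Pareto set} if
\begin{equation}\label{def:pareto}
\text{for every } x\in\X \text{ there is } y\in\conv P \text{ such that } F_j(y)\leq F_j(x)+\eps,\quad j=1,\ldots,m.
\end{equation}

The Frank-Wolfe method was extended to \eqref{prob} by Assun\c{c}\~ao, Ferreira and Prudente \cite{AFP}. Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} proved that, as in the scalar case \cite{GH,KAP}, it is faster on $(\alpha,q)$-uniformly convex sets, and they found two regimes. For strongly convex objectives the rate is $\Oc(1/k^{q/(q-1)})$. If $\X$ contains no unconstrained weak Pareto point, the rate is linear for $q=2$ and $\Oc(1/k^{q/(q-2)})$ for $q>2$. These rates describe the approach to one Pareto point, which the user does not choose. The hypothesis of the fast regime is also restrictive when $m\geq 2$, because $\X$ must avoid a set that is typically of dimension $m-1$.

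The scalar theory has since been completed. The $\Oc(1/k^2)$ rate of Frank-Wolfe on strongly convex sets is tight \cite{Halbey}, but other methods are faster. Pokutta \cite{Pokutta} proved that minimizing a smooth strongly convex function over an $(\alpha,q)$-uniformly convex set takes $\Theta(\eps^{-(q-1)/(q+2)})$ oracle calls, and that quadratic objectives already attain the lower bound. Grimmer and Liu \cite{GL} treated perfectly conditioned objectives with $q=2$. On general convex sets the order is $\eps^{-1}$ \cite{Lan}. Approximations of whole Pareto curves and solution paths have been studied in terms of their size \cite{DY,Giesen}, and by path-following, interpolation and basis expansions \cite{BDK,LG,DGG}. For \eqref{prob}, a grid of $\Oc(\eps^{-(m-1)/2})$ weighted sums suffices (see Lemmas~\ref{lem:scal} and~\ref{lem:stab}). The best bound for the front that we can extract from the literature is the product of this number and the cost in \cite{Pokutta}.

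Throughout the paper we assume:

\smallskip\noindent
{\bf(A1)} Each $F_j:\R^n\to\R$ is $\mu$-strongly convex, $\nabla F_j$ is $L$-Lipschitz, and $\|\nabla F_j\|\leq G$ on $\X$.

\smallskip\noindent
{\bf(A2)} $\X$ has diameter at most $D$ and is $(\alpha,q)$-uniformly convex, with $2\leq q\leq\infty$. The value $q=\infty$ means that only convexity is required.

\smallskip\noindent
Our main result uses one more assumption, which concerns the objectives alone:

\smallskip\noindent
{\bf(A3)} Each $F_j$ is twice differentiable and $\nabla^2F_j$ is $M$-Lipschitz in the operator norm.

\smallskip
The goal of this paper is to find the exact order of the number of oracle calls needed for \eqref{def:pareto}. We first show that, under {\bf(A3)}, the slow regime disappears from the total cost: the front can be computed as cheaply as if $\X$ stayed at a fixed distance from the unconstrained Pareto set. For $q=2$ the average cost per point is constant, although individual points can require $\Omega(\eps^{-1/4})$ calls. Next, we prove that this bound is optimal for all $m$ and $q$. Finally, we prove that without {\bf(A3)} the product bound cannot be improved. Table~\ref{tab} summarizes the results.

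\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Theorems & Feasible set $\X$ & Function $F$ & One weighted sum & Whole front\\ \hline
\ref{thm:main}, \ref{thm:lower}(i) & strongly convex & {\bf(A1)}, {\bf(A3)} & $\eps^{-1/4}$ & $\eps^{-\frac{m-1}2}$\\ \hline
\ref{thm:uniform}, \ref{thm:lower}(ii) & strongly convex & {\bf(A1)}, $\mu<L$ & $\eps^{-1/4}$ & $\eps^{-\frac{m-1}2-\frac14}$\\ \hline
\ref{thm:main}, \ref{thm:lower}(i) & $(\alpha,q)$-unif.\ convex & {\bf(A1)}, {\bf(A3)} & $\eps^{-\frac{q-1}{q+2}}$ & $\eps^{-\frac{m-1}2-\frac{q-2}{q+2}}$\\ \hline
\ref{thm:uniform}, \ref{thm:lower}(ii) & $(\alpha,q)$-unif.\ convex & {\bf(A1)}, $\mu<L$ & $\eps^{-\frac{q-1}{q+2}}$ & $\eps^{-\frac{m-1}2-\frac{q-1}{q+2}}$\\ \hline
\ref{thm:uniform}, \ref{thm:lower}(i) & convex & {\bf(A1)} & $\eps^{-1}$ & $\eps^{-\frac{m+1}2}$\\ \hline
\end{tabular}
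\caption{Exact order of the worst-case number of linear minimizations as $\eps\to0$, with the problem parameters fixed and the dimension arbitrary. The fourth column is known \cite{Pokutta,Lan}. The last column is proved here.}\label{tab}
\end{table}

The upper bound rests on the following observation. A weighted sum is unusually expensive only when its unconstrained minimizer is close to $\X$. Under {\bf(A3)}, the square root of the unconstrained optimality gap is weakly convex, jointly in the weights and the point (Lemma~\ref{lem:weak}). It follows that interpolation between computed solutions is more accurate precisely where solving is more expensive. An adaptive subdivision of the weights balances the two effects without a logarithmic loss.

Section~\ref{sec:prelim} fixes notation and collects elementary facts. Section~\ref{sec:alg} states the algorithm and its basic properties. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs examples that match them. Section~\ref{sec:final} concludes.

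\section{Preliminary material}\label{sec:prelim}

The letter $C$ denotes positive constants, which may change from line to line. They depend only on $m,q,\alpha,D,\mu,L,G$ and, when {\bf(A3)} is assumed, on $M$. They never depend on $n$ or on the accuracy. We set
\[
d:=m-1,\qquad \bar L:=mL,\qquad \kappa:=\bar L/\mu,\qquad \sigma:=\frac{q-2}{q+2},\qquad \beta:=\frac{2}{q+2},
\]
with $\sigma=1$ and $\beta=0$ if $q=\infty$. Note that $\beta\leq1/2$, $\sigma+2\beta=1$ and $\sigma+\beta/2=(q-1)/(q+2)$.

For $q<\infty$, the set $\X$ is {\it $(\alpha,q)$-uniformly convex} if, for all $x,y\in\X$ and $\gamma\in[0,1]$, it contains the ball with center $x+\gamma(y-x)$ and radius $\gamma(1-\gamma)\frac\alpha2\|y-x\|^q$. For $q=2$ it is called {\it strongly convex}. Taking $x=p:=\LMO(w)$, minimizing $\inner{w}{\cdot}$ over this ball and letting $\gamma\downarrow0$ gives the standard inequality
\begin{equation}\label{eq:scaling}
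\inner{w}{y-p}\geq\frac\alpha2\|w\|\,\|y-p\|^q,\qquad\forall y\in\X.
\end{equation}

For $\lambda\in\R^m$ let $F_\lambda:=\sum_j\lambda_jF_j$. We normalize weights by their largest entry, so they range over
\[
\Lambda:=\Lambda_1\cup\cdots\cup\Lambda_m,\qquad \Lambda_j:=\{\lambda\in[0,1]^m:\lambda_j=1\}.
\]
Each $\Lambda_j$ is a unit cube of dimension $d$. For $\lambda\in\Lambda$, the function $F_\lambda$ is $\mu$-strongly convex and has a $\bar L$-Lipschitz gradient. Let $x_\lambda$ and $z_\lambda$ be its minimizers over $\X$ and $\R^n$, respectively. The points $x_\lambda$ form the Pareto set of \eqref{prob}. Define
\[
h_\lambda(y):=F_\lambda(y)-F_\lambda(x_\lambda),\qquad R(\lambda,y):=\sqrt{F_\lambda(y)-F_\lambda(z_\lambda)},\qquad \psi(\lambda):=\min_{y\in\X}R(\lambda,y).
\]
Thus $h_\lambda(y)=R(\lambda,y)^2-\psi(\lambda)^2$. Smoothness and strong convexity give
\begin{equation}\label{eq:R}
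\frac\mu2\|y-z_\lambda\|^2\leq R(\lambda,y)^2,\qquad \frac{\|\nabla F_\lambda(y)\|^2}{2\bar L}\leq R(\lambda,y)^2\leq\frac{\|\nabla F_\lambda(y)\|^2}{2\mu}.
\end{equation}
In particular, $R\leq C$ on $\Lambda\times\X$.

\begin{lemma}\label{lem:scal}
Let $P\subset\X$ be finite. If $\min_{y\in\conv P}h_\lambda(y)\leq\eps$ for all $\lambda\in\Lambda$, then $P$ is an $\eps$-Pareto set.
\end{lemma}
\begin{proof}
Fix $x\in\X$. By the minimax theorem, $\min_{y\in\conv P}\max_j(F_j(y)-F_j(x))$ equals the maximum of $\min_{y\in\conv P}(F_\lambda(y)-F_\lambda(x))$ over $\lambda$ in the unit simplex. Since $\lambda/\|\lambda\|_\infty\in\Lambda$, the latter quantity is at most $\|\lambda\|_\infty\eps\leq\eps$.
\end{proof}

\begin{lemma}\label{lem:stab}
For all $\lambda,v\in\Lambda$ and $y\in\X$,
\[
\frac\mu2\|y-x_\lambda\|^2\leq h_\lambda(y)\leq2h_v(y)+C\|\lambda-v\|^2.
\]
In particular, $\|x_v-x_\lambda\|\leq C\|\lambda-v\|$.
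\end{lemma}
\begin{proof}
The first inequality is strong convexity. The function $F_\lambda-F_v$ is Lipschitz on $\X$ with constant $\sqrt mG\|\lambda-v\|$. Hence
\[
h_\lambda(y)\leq h_v(y)+\sqrt mG\|\lambda-v\|\,\|y-x_\lambda\|\leq h_v(y)+\frac{mG^2}{\mu}\|\lambda-v\|^2+\frac12h_\lambda(y).
\]
This is the second inequality. The last claim follows by taking $y=x_v$.
\end{proof}

The following result will be used to construct hard objectives.

\begin{lemma}[Theorem 4 of \cite{THG}, in an equivalent form]\label{lem:THG}
Let $0\leq\mu'<L'$, and let $(b_i,g_i,f_i)\in\R^n\times\R^n\times\R$ be finitely many triples such that
\[
f_i-f_j-\inner{g_j}{b_i-b_j}\geq\frac{\mu'}2\|b_i-b_j\|^2+\frac{\|g_i-g_j-\mu'(b_i-b_j)\|^2}{2(L'-\mu')},\qquad\forall i,j.
\]
Then there is a $\mu'$-strongly convex $f:\R^n\to\R$ with $L'$-Lipschitz gradient such that $f(b_i)=f_i$ and $\nabla f(b_i)=g_i$ for all $i$.
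\end{lemma}

\section{Pareto front Frank-Wolfe algorithm and basic properties}\label{sec:alg}

We first describe the solver for one weighted sum. It is a projected gradient method whose projections are computed with the oracle, as in \cite{LZ}. Computing them by an accelerated method on the dual problem is the idea of \cite{Pokutta,GL}. We need a version that accepts a warm start and whose cost adapts to $\psi(\lambda)$, so we give a complete analysis.

\algbox{
{\bf Approximate projection AP$(x,b,\tau)$}, for $x\in\X$, $b\neq x$ and $\tau>0$.
\begin{itemize}
\item[(0)] Let $g:=\|x-b\|$. Set $T:=\lceil\tau^{-\sigma}(8/(\alpha g))^\beta\rceil$ if $q<\infty$, and $T:=\lceil D^2/\tau\rceil$ if $q=\infty$. Set $A_k:=(k/T)^2$, $a_k:=A_k-A_{k-1}$ and $y^0=u^0:=x$.
\item[(1)] For $k=1,\ldots,T$: let $w^k:=(A_{k-1}u^{k-1}+a_ky^{k-1})/A_k$. If $\|w^k-b\|^2\leq g^2/2$, return $w^k$. Otherwise set
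\[
p^k:=\LMO(w^k-b),\quad y^k:=\frac{(1+A_{k-1})y^{k-1}+a_kp^k}{1+A_k},\quad u^k:=\frac{A_{k-1}u^{k-1}+a_ky^k}{A_k}.
\]
\item[(2)] Return $y^T$.
\end{itemize}}

\begin{lemma}\label{lem:AP}
Let $\pi(y):=\frac12\|y-b\|^2$ and $\pi^*:=\min_\X\pi$. The output $x^+$ of {\rm AP}$(x,b,\tau)$ belongs to $\X$ and satisfies $\pi(x^+)-\pi^*\leq\frac12(\pi(x)-\pi^*)+\tau$.
\end{lemma}
\begin{proof}
All iterates are convex combinations of points of $\X$. If the procedure returns in step~(1), the claim follows from $\pi^*\geq0$. Otherwise, translate so that $b=0$; then $\|w^k\|\geq g/2$ for all $k$. If $q=\infty$, the terms containing $\alpha$ below are to be omitted.

Let $\pi_*(u):=\min_{y\in\X}\inner uy-\frac12\|u\|^2$, which is at most $\pi^*$, and put $\Phi_k:=(1+A_k)\pi(y^k)-A_k\pi_*(u^k)$. Fix $k\geq1$. Let $\bar p$ minimize $\inner{u^k}{\cdot}$ over $\X$, and set $r:=\|p^k-\bar p\|$ and $e:=y^k-y^{k-1}$. Since $A_ku^k=A_kw^k+a_ke$, inequality \eqref{eq:scaling} gives
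\[
A_k\inner{u^k}{p^k-\bar p}\leq a_k\|e\|r-A_k\frac{\alpha g}4r^q.
\]
Convexity of $u\mapsto\frac12\|u\|^2-\inner u{p^k}$ gives
\[
A_k\Big(\tfrac12\|u^k\|^2-\inner{u^k}{p^k}\Big)\leq-A_{k-1}\pi_*(u^{k-1})+a_k\Big(\tfrac12\|y^k\|^2-\inner{y^k}{p^k}\Big).
\]
Substituting $a_kp^k=(1+A_k)y^k-(1+A_{k-1})y^{k-1}$, we also have
\[
(1+A_k)\pi(y^k)+a_k\Big(\tfrac12\|y^k\|^2-\inner{y^k}{p^k}\Big)=(1+A_{k-1})\Big(\pi(y^{k-1})-\tfrac12\|e\|^2\Big).
\]
We add these three relations and use $a_k^2\leq4A_k/T^2$ and $A_k\leq1$ to obtain
\[
\Phi_k-\Phi_{k-1}\leq-\frac12\|e\|^2+a_k\|e\|r-A_k\frac{\alpha g}4r^q\leq\xi:=\max_{0\leq t\leq D}\Big(\frac{2t^2}{T^2}-\frac{\alpha g}4t^q\Big).
\]
Since $\Phi_0=\pi(x)$ and $\Phi_T\geq2\pi(y^T)-\pi^*$, it remains to check that $T\xi/2\leq\tau$. If $q=2$, then $\xi=0$. If $q=\infty$, then $T\xi/2=D^2/T\leq\tau$. Otherwise the maximized expression is positive only if $t^{q-2}<8/(\alpha gT^2)$, so $T\xi/2\leq T^{-(q+2)/(q-2)}(8/(\alpha g))^{2/(q-2)}\leq\tau$.
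\end{proof}

From now on we fix a working accuracy $\eta\in(0,1]$.

\algbox{
{\bf Weighted sum solver WS$(\lambda,x)$}, for $\lambda\in\Lambda$ and $x\in\X$.
\begin{itemize}
\item[(1)] If $\|\nabla F_\lambda(x)\|^2\leq2\mu\eta$, return $x$.
\item[(2)] Compute $x^+:={\rm AP}\big(x,\;x-\nabla F_\lambda(x)/\bar L,\;\eta/(8\kappa\bar L)\big)$.
\item[(3)] If $F_\lambda(x)-F_\lambda(x^+)<\eta/(4\kappa)$, return $x$. Otherwise set $x\leftarrow x^+$ and go to step (1).
\end{itemize}}

\begin{lemma}\label{lem:WS}
{\rm WS}$(\lambda,x)$ returns $y\in\X$ with $h_\lambda(y)\leq\eta$ after at most $C\log(2+h_\lambda(x)/\eta)$ rounds. Each round makes at most $C\eta^{-\sigma}(\psi(\lambda)+\sqrt\eta)^{-\beta}$ oracle calls.
\end{lemma}
\begin{proof}
The model $U(y):=F_\lambda(x)+\inner{\nabla F_\lambda(x)}{y-x}+\frac{\bar L}2\|y-x\|^2$ majorizes $F_\lambda$ and differs from $\bar L\pi$ by a constant. By strong convexity, $\min_\X U\leq U(x+(x_\lambda-x)/\kappa)\leq F_\lambda(x)-h_\lambda(x)/\kappa$. Lemma~\ref{lem:AP} therefore yields
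\begin{equation}\label{eq:progress}
F_\lambda(x)-F_\lambda(x^+)\geq\frac{h_\lambda(x)}{2\kappa}-\frac{\eta}{8\kappa}.
\end{equation}
The accuracy of the output follows from \eqref{eq:R} in step (1), and from \eqref{eq:progress} in step (3). While $h_\lambda(x)\geq\eta/2$, each round multiplies $h_\lambda(x)$ by at most $1-1/(4\kappa)$. Afterwards, the test in step (3) allows at most $2\kappa+1$ more rounds.

Whenever step (2) is executed, step (1) and \eqref{eq:R} give $\|\nabla F_\lambda(x)\|^2\geq2\mu\max\{\eta,\psi(\lambda)^2\}$. Thus $g\geq(\psi(\lambda)+\sqrt\eta)/C$ in AP. The rounding in the definition of $T$ is absorbed by the constant, because $\psi\leq C$ and $\eta\leq1$.
\end{proof}

The main algorithm works with dyadic subcubes $Q$ of the cubes $\Lambda_j$. We write $s=s_Q$ for the side length, $c$ for the center and $V_Q$ for the set of vertices. The points of $V_Q\cup\{c\}$ are the {\it nodes} of $Q$. For $\lambda\in Q$, let $t_v(\lambda)$, $v\in V_Q$, be the multilinear interpolation weights. They are nonnegative, sum to one and satisfy $\sum_vt_v(\lambda)v=\lambda$. For a nonnegative function $f$ on the nodes, define the indicator
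\begin{equation}\label{def:e}
e_Q(f):=\Big|2^{-d}\sum_{v\in V_Q}f(v)^2-f(c)^2\Big|+\max_{v\in V_Q}(f(v)-f(c))^2+s^2f(c)+s^4.
\end{equation}

\algbox{
{\bf Pareto front Frank-Wolfe (PF-FW) algorithm.}
\begin{itemize}
\item[(0)] Obtain $x^0\in\X$ by one oracle call. Put the roots $\Lambda_1,\ldots,\Lambda_m$ in a list.
\item[(1)] Remove a cube $Q$ from the list, and let $Q'$ be its parent. For each node $v$ of $Q$, compute $y_v^Q:={\rm WS}(v,y^{Q'}(v))$. Define $y^Q(\lambda):=\sum_{v\in V_Q}t_v(\lambda)y_v^Q$ for $\lambda\in Q$.
\item[(2)] For each node $v$, apply unconstrained gradient descent with stepsize $1/\bar L$ to $F_v$, until it reaches a point $z_v^Q$ with $\|\nabla F_v(z^Q_v)\|^2\leq2\mu\eta$. Start from the point found in this step for the center of $Q'$. Set
\[
\hat\psi(v):=\max\{F_v(y_v^Q)-F_v(z_v^Q),0\}^{1/2}.
\]
If $Q$ is a root, start from $x^0$ in steps (1) and (2).
\item[(3)] If $s_Q^2>\eta$ and $e_Q(\hat\psi)>13\eta$, {\it split} $Q$ into its $2^d$ children and add them to the list. Otherwise $Q$ is a {\it leaf}.
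\item[(4)] If the list is nonempty, go to step (1). Otherwise return $P:=\{y_v^Q:Q\text{ a leaf},\ v\in V_Q\}$.
\end{itemize}}

\begin{remark}
(i) All points $y^Q(\lambda)$ are convex combinations of oracle answers. No projection or min-max subproblem over $\X$ is solved exactly. (ii) Step (2) evaluates $F$ outside $\X$ but makes no oracle call. (iii) In the {\it uniform variant} of PF-FW, step (2) is skipped and $Q$ is split whenever $s_Q^2>\eta$.
\end{remark}

\begin{lemma}\label{lem:basic}
In both variants, every processed cube $Q$ satisfies
\begin{equation}\label{eq:crude}
h_\lambda(y_v^Q)\leq Cs_Q^2\quad\text{and}\quad h_\lambda(y^Q(\lambda))\leq Cs_Q^2,\qquad\forall\lambda\in Q,\ v\in V_Q.
\end{equation}
The size of $P$, the total number of rounds of {\rm WS}, and the number of evaluations of $F$ and its Jacobian are at most $C\eta^{-d/2}$. Moreover, in the adaptive variant,
\begin{equation}\label{eq:compare}
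e_Q(\hat\psi)\leq2e_Q(\psi)+11\eta,\qquad e_Q(\psi)\leq2e_Q(\hat\psi)+11\eta.
\end{equation}
\end{lemma}
\begin{proof}
Every processed cube has $s^2>\eta/4$. Hence \eqref{eq:crude} follows from Lemmas~\ref{lem:stab} and~\ref{lem:WS} and the convexity of $h_\lambda$. By \eqref{eq:crude} for the parent, or by $h_v(x^0)\leq C$ for a root, each call of WS in $Q$ takes at most $C\log(2+s^2/\eta)$ rounds.

The same bound holds for each run of gradient descent. Indeed, if $Q$ is not a root, the starting point $z$ satisfies $\|\nabla F_{c'}(z)\|^2\leq2\mu\eta$, where $c'$ is the center of $Q'$. Strong convexity gives $\|z-x^0\|\leq C$. So $\|\nabla F_j(z)\|\leq C$ for all $j$, and $\|\nabla F_v(z)\|\leq Cs$. This last bound is trivial for a root, and linear convergence applies.

There are $ms^{-d}$ dyadic cubes of side $s$, and the sum of $s^{-d}\log(2+s^2/\eta)$ over dyadic $s>\sqrt\eta/2$ is at most $C\eta^{-d/2}$. This proves the three counts.

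Finally, $|\hat\psi^2-\psi^2|\leq\eta$ at the nodes, and hence $|\hat\psi-\psi|\leq\sqrt\eta$. We obtain \eqref{eq:compare} by comparing \eqref{def:e} term by term, using $(a+2\sqrt\eta)^2\leq2a^2+8\eta$ and $s^2\sqrt\eta\leq s^4+\eta$.
\end{proof}

\section{Convergence rates for the whole Pareto front}\label{sec:upper}

We begin with the uniform variant, which does not need {\bf(A3)}. Its bound is the number of grid points times the cost of the most expensive one.

\begin{theorem}\label{thm:uniform}
Assume {\bf(A1)} and {\bf(A2)}. There is a constant $C_0\geq1$ such that, for all $\eps\in(0,1]$, the uniform variant with $\eta=\eps/C_0$ returns an $\eps$-Pareto set after at most
\[
C\eps^{-d/2-\sigma}\big(\min\nolimits_\Lambda\psi+\sqrt\eps\big)^{-\beta}\leq C\eps^{-\frac{m-1}2-\frac{q-1}{q+2}}
\]
oracle calls.
\end{theorem}
\begin{proof}
The leaves cover $\Lambda$ and have $s^2\leq\eta$, so correctness follows from \eqref{eq:crude} and Lemma~\ref{lem:scal}. The count follows from Lemmas~\ref{lem:WS} and~\ref{lem:basic}.
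\end{proof}

\begin{remark}\label{rem:theta}
The fast regime of \cite{GGM} is expressed through $\tilde\theta(x):=\min_{\|z\|\leq1}\max_j\inner{\nabla F_j(x)}z$. By the minimax theorem, $|\tilde\theta(x)|$ is the minimum of $\|\nabla F_\lambda(x)\|$ over the unit simplex. If $|\tilde\theta|\geq\theta_0>0$ on $\X$, then \eqref{eq:R} gives $\psi\geq\theta_0/\sqrt{2\bar L}$. The bound of Theorem~\ref{thm:uniform} then becomes $C\theta_0^{-\beta}\eps^{-d/2-\sigma}$.
\end{remark}

We will show that the adaptive algorithm attains the order $\eps^{-d/2-\sigma}$ without any lower bound on $|\tilde\theta|$. The next lemma is the only place where {\bf(A3)} is used directly.

\begin{lemma}\label{lem:weak}
Assume {\bf(A1)} and {\bf(A3)}. There is a constant $K\leq C$ such that, for every $j$:
\begin{itemize}
\item[(i)] $R(\lambda,y)+K(\|\lambda\|^2+\|y\|^2)$ is convex on $\Lambda_j\times\X$;
\item[(ii)] $\psi$ is $K$-Lipschitz on $\Lambda_j$, and $\psi(\lambda)+K\|\lambda\|^2$ is convex on $\Lambda_j$.
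\end{itemize}
\end{lemma}
\begin{proof}
Let $E:=R^2$. Fix $(\lambda,y)\in\Lambda_j\times\X$ and a unit direction $(\xi,w)$, and denote derivatives along this direction by primes. Put $z:=z_\lambda$, $H:=\nabla^2F_\lambda(z)$ and $r:=y-z$. The implicit function theorem gives $z'=-H^{-1}\nabla F_\xi(z)$. Hence $E$ is twice continuously differentiable, with
\begin{align*}
E'&=F_\xi(y)-F_\xi(z)+\inner{\nabla F_\lambda(y)}w,\\
E''&=2\inner{\nabla F_\xi(y)}w+\inner{\nabla^2F_\lambda(y)w}w+\inner{\nabla F_\xi(z)}{H^{-1}\nabla F_\xi(z)}.
\end{align*}
Let $k:=w+H^{-1}\nabla F_\xi(z)$. By \eqref{eq:R} and {\bf(A1)}, $\|r\|\leq C$ and $\|k\|\leq C$. Taylor expansion at $z$, where $\nabla F_\lambda(z)=0$, gives
\[
|2E-\inner{Hr}r|\leq C\|r\|^3,\qquad|E'-\inner{Hr}k|\leq C\|r\|^2,\qquad|E''-\inner{Hk}k|\leq C\|r\|.
\]
By the Cauchy-Schwarz inequality, $\inner{Hr}k^2\leq\inner{Hr}r\inner{Hk}k$. Since $\|r\|^2\leq2E/\mu$, we conclude that
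\[
2EE''-(E')^2\geq-CE^{3/2},\qquad E''\geq-CE^{1/2},\qquad|E'|\leq CE^{1/2}.
\]
Consequently, for every $\tau>0$,
\[
\big|(\sqrt{E+\tau})'\big|\leq C,\qquad(\sqrt{E+\tau})''=\frac{2EE''-(E')^2+2\tau E''}{4(E+\tau)^{3/2}}\geq-C.
\]
Letting $\tau\downarrow0$ proves (i). It also shows that $R$, and therefore $\psi$, is Lipschitz.

For finite convex combinations $\lambda=\sum_vt_vv$ in $\Lambda_j$ and $y=\sum_vt_vy_v$ in $\X$, statement (i) implies
\begin{equation}\label{eq:jensen}
R(\lambda,y)\leq\sum_vt_vR(v,y_v)+C\sum_vt_v\big(\|v-\lambda\|^2+\|y_v-x_\lambda\|^2\big),
\end{equation}
because $\sum_vt_v\|y_v-y\|^2\leq\sum_vt_v\|y_v-x_\lambda\|^2$. Taking $y_v=x_v$ and using Lemma~\ref{lem:stab}, we get $\psi(\lambda)\leq\sum_vt_v\psi(v)+C\sum_vt_v\|v-\lambda\|^2$. This proves (ii).
\end{proof}

We can now show that the indicator controls the interpolation error. For a cube $Q$, write
\[
e_Q:=e_Q(\psi),\qquad J_Q:=2^{-d}\sum_{v\in V_Q}\psi(v)-\psi(c),\qquad o_Q:=\max_{v\in V_Q}|\psi(v)-\psi(c)|.
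\]
The identity $2^{-d}\sum_v\psi(v)^2-\psi(c)^2=2\psi(c)J_Q+2^{-d}\sum_v(\psi(v)-\psi(c))^2$ gives
\begin{equation}\label{eq:eJ}
2\psi(c)|J_Q|\leq e_Q\leq2\psi(c)|J_Q|+2o_Q^2+s^2\psi(c)+s^4.
\end{equation}

\begin{lemma}\label{lem:interp}
Assume {\bf(A1)}--{\bf(A3)}. For every processed cube $Q$ and every $\lambda\in Q$,
\[
h_\lambda(y^Q(\lambda))\leq C(\eta+e_Q).
\]
\end{lemma}
\begin{proof}
Write $t_v=t_v(\lambda)$ and $\bar\psi:=\sum_vt_v\psi(v)$. Then $\bar\psi\leq\psi(c)+o_Q$ and $\sum_vt_v\psi(v)^2\leq\bar\psi^2+o_Q^2$. We have $R(v,y_v^Q)^2\leq\psi(v)^2+\eta$, and $\|y_v^Q-x_\lambda\|\leq Cs$ by \eqref{eq:crude} and Lemma~\ref{lem:stab}. Thus \eqref{eq:jensen} and the concavity of the square root give
\[
R(\lambda,y^Q(\lambda))\leq\big(\bar\psi^2+o_Q^2+\eta\big)^{1/2}+Cs^2.
\]
Squaring, and using $s^2(\bar\psi+o_Q+\sqrt\eta)+s^4\leq C(\eta+e_Q)$, we obtain
\begin{equation}\label{eq:interp1}
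h_\lambda(y^Q(\lambda))\leq\bar\psi^2-\psi(\lambda)^2+C(\eta+e_Q).
\end{equation}
Let $\chi:=\psi+K\|\cdot\|^2$, and let $\ell$ be an affine minorant of $\chi$ on $Q$ with $\ell(c)=\chi(c)$. Then
\[
\bar\psi-\psi(\lambda)\leq\sum_vt_v\chi(v)-\chi(\lambda)\leq\sum_vt_v(\chi-\ell)(v)\leq\sum_v(\chi-\ell)(v)=2^d\Big(J_Q+\frac{Kds^2}4\Big).
\]
Therefore $\bar\psi^2-\psi(\lambda)^2\leq C(\psi(c)+o_Q)(|J_Q|+s^2)\leq Ce_Q$, by \eqref{eq:eJ} and $|J_Q|\leq o_Q$. Together with \eqref{eq:interp1}, this proves the lemma.
\end{proof}

To count the work, we need a one-dimensional fact. Here $\Var(f;I)$ is the total variation of $f$ on $I$, and $f'$ is the right derivative (the left derivative at $t=1$).

\begin{lemma}\label{lem:var}
Let $f:[0,1]\to[0,\infty)$ be $K$-Lipschitz with $f(t)+Kt^2$ convex. Then $\Var(f';[0,1])\leq6K$ and $\Var(\sqrt f;[0,1])\leq4\sqrt K$.
\end{lemma}
\begin{proof}
The first bound holds because $f'(t)+2Kt$ is nondecreasing with values in $[-K,3K]$.

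The left derivative $f'_-$ is lower semicontinuous on $(0,1)$, so $\{f'_->0\}$ is a disjoint union of open intervals $(a,b)$. If $b<1$, then $f'_-(b)\leq0$. In this case $f'_-(t)\leq2K(b-t)$ on $(a,b)$, and so $f(b)-f(a)\leq K(b-a)^2$. At most one interval has $b=1$, and for it $f(b)-f(a)\leq K$. For $\tau>0$ the function $\sqrt{f+\tau}$ is Lipschitz, so its positive variation equals
\[
\sum_{(a,b)}\Big(\sqrt{f(b)+\tau}-\sqrt{f(a)+\tau}\Big)\leq\sum_{(a,b)}\sqrt{f(b)-f(a)}\leq2\sqrt K.
\]
The same argument for $f(1-t)$ bounds the negative variation. Now let $\tau\downarrow0$.
\end{proof}

The {\it grid} of a cube $Q$ consists of the $5^d$ points that divide it with step $s/4$. It contains all nodes of the children of $Q$. Let $\psi_Q$ be the minimum of $\psi$ over this grid. The next lemma counts the cubes that may be split, weighted by the cost of splitting them. Charging an adaptive partition to an additive set function is a classical device \cite{BS}.

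\begin{lemma}\label{lem:count}
Assume {\bf(A1)} and {\bf(A3)}. Let $\mathcal S$ be the family of dyadic cubes with $s_Q^2>\eta$ and $e_Q>\eta$. Then
\[
\sum_{Q\in\mathcal S}\frac{\log(2+e_Q/\eta)}{(\psi_Q+\sqrt\eta)^{1/2}}\leq C\eta^{-d/2}.
\]
\end{lemma}
\begin{proof}
It suffices to treat one root, which we identify with $[0,1]^d$. For a segment $I$ parallel to an axis, let $f$ be the restriction of $\psi$ to the line through $I$, and put
\[
\nu(I):=|I|+\Var(f';I),\qquad\omega(I):=\nu(I)+\Var(\sqrt f;I).
\]
On each line, $\omega$ is additive and has total mass at most $C$, by Lemmas~\ref{lem:weak} and~\ref{lem:var}. Let $\omega_Q$ be the sum of $\omega(I)$ over the $d\,5^{d-1}$ axis-parallel segments $I\subset Q$ of length $s$ that pass through grid points. For the cubes of side $s$, these segments lie on at most $Cs^{1-d}$ lines, and each belongs to at most $2^{d-1}$ cubes. Hence
\begin{equation}\label{eq:mass}
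\sum_{Q:\,s_Q=s}\omega_Q\leq Cs^{1-d}.
\end{equation}

Any two grid points are joined by a path along distinct segments of this family. Thus $\sqrt\psi$ oscillates by at most $\omega_Q$ on the grid, and
\[
\psi(c)\leq(\sqrt{\psi_Q}+\omega_Q)^2,\qquad o_Q\leq2(\sqrt{\psi_Q}+\omega_Q)\,\omega_Q.
\]
On a segment $I=[a,b]$ of length $s$, the midpoint defect $\frac12(f(a)+f(b))-f(\frac{a+b}2)$ has absolute value at most $s\nu(I)/4$. Let $M_i$ be the mean of $\psi$ over the points $c+\frac s2(\pm1,\ldots,\pm1,0,\ldots,0)$ with $i$ nonzero entries. Then $J_Q=\sum_{i=1}^d(M_i-M_{i-1})$, and $M_i-M_{i-1}$ is an average of midpoint defects in direction $i$. Hence $|J_Q|\leq s\omega_Q/4$. Since $s\leq\omega_Q$, it follows from \eqref{eq:eJ} that
\begin{equation}\label{eq:eomega}
e_Q\leq C(\psi_Q+\omega_Q^2)\,\omega_Q^2.
\end{equation}

Let $E$ be any number with $\eta<E\leq C(\psi_Q+\omega_Q^2)\omega_Q^2$. If $\psi_Q\geq\omega_Q^2$, then $\psi_Q^{-1/2}\leq C\omega_QE^{-1/2}$. Otherwise $1\leq C\omega_QE^{-1/4}$. In both cases $(\psi_Q+\sqrt\eta)^{-1/2}\leq C\omega_Q(\eta E)^{-1/4}$, and therefore
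\begin{equation}\label{eq:charge}
\frac{\log(2+E/\eta)}{(\psi_Q+\sqrt\eta)^{1/2}}\leq C\,\frac{\omega_Q}{\sqrt\eta}\Big(\frac\eta E\Big)^{1/8}.
\end{equation}

Suppose that $d\geq2$, and take $E=e_Q$. By \eqref{eq:mass}--\eqref{eq:charge}, the sum in the lemma is at most $C\eta^{-1/2}\sum_ss^{1-d}$, where $s>\sqrt\eta$ is dyadic. This is at most $C\eta^{-d/2}$.

If $d=1$, that argument would lose a logarithm, so we group the intervals differently. Let $\ell_Q$ be the Lipschitz constant of $\psi$ on $Q=[a,b]$, and set
\[
E_Q:=2\big(\max\nolimits_Q\psi+s^2\big)s\,\nu(Q)+s^2\ell_Q^2.
\]
From \eqref{eq:eJ}, $|J_Q|\leq s\nu(Q)/4$, $o_Q\leq s\ell_Q/2$ and $s\leq\nu(Q)$, we get $e_Q\leq E_Q$. Moreover, $\max_Q\psi\leq(\sqrt{\psi_Q}+\omega_Q)^2$ and
\[
s\ell_Q\leq|\psi(b)-\psi(a)|+s\nu(Q)\leq3(\sqrt{\psi_Q}+\omega_Q)\,\omega_Q.
\]
Thus \eqref{eq:charge} applies with $E=E_Q$. Passing to a child at least halves $E_Q$. So, for each integer $k\geq0$, the intervals with $2^k\eta<E_Q\leq2^{k+1}\eta$ have disjoint interiors, and their $\omega_Q$ sum to at most $C$. The sum in the lemma is therefore at most $C\eta^{-1/2}\sum_{k\geq0}2^{-k/8}\leq C\eta^{-1/2}$.
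\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
Assume {\bf(A1)}--{\bf(A3)}. There is a constant $C_0\geq1$ such that, for all $\eps\in(0,1]$, the PF-FW algorithm with $\eta=\eps/C_0$ satisfies $h_\lambda(y^Q(\lambda))\leq\eps$ for every leaf $Q$ and every $\lambda\in Q$. In particular, it returns an $\eps$-Pareto set. It makes at most
\[
C\eps^{-\frac{m-1}2-\frac{q-2}{q+2}}
\]
oracle calls, and at most $C\eps^{-(m-1)/2}$ evaluations of $F$ and its Jacobian.
\end{theorem}
\begin{proof}
A leaf has $s^2\leq\eta$ or, by \eqref{eq:compare}, $e_Q\leq37\eta$. By \eqref{eq:crude} in the first case and Lemma~\ref{lem:interp} in the second, $h_\lambda(y^Q(\lambda))\leq C\eta$. This fixes $C_0$, and Lemma~\ref{lem:scal} applies. The number of evaluations is bounded in Lemma~\ref{lem:basic}.

By Lemma~\ref{lem:WS}, the roots cost at most $C\eta^{-\sigma-1/4}\log(2+1/\eta)\leq C\eta^{-\sigma-d/2}$ oracle calls. Every other processed cube is a child of a split cube $Q$, and $Q\in\mathcal S$ by \eqref{eq:compare}. Each node $v$ of such a child has $\psi(v)\geq\psi_Q$. By Lemma~\ref{lem:interp}, its starting point has error at most $C(\eta+e_Q)$. Since $\beta\leq1/2$ and $\psi_Q+\sqrt\eta\leq C$, Lemma~\ref{lem:WS} shows that all children of $Q$ together cost at most
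\[
C\eta^{-\sigma}\frac{\log(2+e_Q/\eta)}{(\psi_Q+\sqrt\eta)^{1/2}}
\]
oracle calls. By Lemma~\ref{lem:count}, the total is at most $C\eta^{-\sigma-d/2}$.
\end{proof}

\begin{remark}
(i) By Lemma~\ref{lem:stab}, $\|y^Q(\lambda)-x_\lambda\|\leq\sqrt{2\eps/\mu}$ on every leaf, so the Pareto set is approximated uniformly as well.

(ii) Sampling the interpolants on a grid of step proportional to $\sqrt\eps$ needs no oracle call. By Lemma~\ref{lem:stab}, it yields $\Oc(\eps^{-d/2})$ points such that every $F_\lambda$ is minimized within $3\eps$ by one of them. This many points are necessary already for $F_j=\frac12\|\cdot-a_j\|^2$ with affinely independent $a_j\in\X$. In this sense, the cost per point is constant when $q=2$.

(iii) For $m=q=2$, the error with a budget of $k$ oracle calls is $\Oc(1/k^2)$, in both objectives and at all Pareto points at once. This is the order proved in \cite{GGM} for $\min_j(F_j(x^k)-F_j(x^*))$ at a single limit point $x^*$.

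(iv) To see the balance, let $m=q=2$ and let the unconstrained Pareto set run along the boundary of $\X$. Then $\psi\equiv0$, and Lemma~\ref{lem:WS} allows $\eta^{-1/4}$ calls per round at every weight. However, $e_Q=s^4$, so only $\Oc(\eta^{-1/4})$ weighted sums are solved.
\end{remark}

\section{Hard examples and lower bounds}\label{sec:lower}

In this section a {\it method} is any randomized algorithm that knows $F$ completely, has unlimited computing power, and learns about $\X$ only through the oracle.

\begin{theorem}\label{thm:lower}
Fix $m\geq2$, $q\in[2,\infty]$, $0<\mu\leq L$ and $\alpha,D,G>0$, and let $\eps>0$ be sufficiently small. Suppose that a method makes at most $\mathcal N$ oracle calls and returns an $\eps$-Pareto set with probability at least $1/2$ on every instance of a class, in every dimension.
\begin{itemize}
\item[(i)] If the class consists of the instances satisfying {\bf(A1)} and {\bf(A2)} with quadratic objectives, then $\mathcal N\geq C^{-1}\eps^{-\frac{m-1}2-\frac{q-2}{q+2}}$.
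\item[(ii)] If $\mu<L$ and the class consists of all instances satisfying {\bf(A1)} and {\bf(A2)}, then $\mathcal N\geq C^{-1}\eps^{-\frac{m-1}2-\frac{q-1}{q+2}}$.
\end{itemize}
\end{theorem}

The proof hides a chain of directions near each of $N$ Pareto points. Chains with increasing offsets go back to \cite{NY}, and random orthonormal directions are a standard tool against randomized methods \cite{WS}. Hard uniformly convex sets for a single objective appear in \cite{GL,Pokutta}. The additional difficulty here is that one query might advance many chains at once. We prevent this by including the midpoints of the $N$ base points in the set.

Let $U$ be a Euclidean space and let $0<\delta\leq g\leq1$. Take unit vectors $k_1,\ldots,k_N\in U$, with $N\geq2$, and vectors $v_i\in U$ such that
\begin{equation}\label{eq:sep}
\|v_i\|^2\leq2,\qquad\inner{v_i-\tfrac12k_i}{k_i-k_j}\geq2\delta,\qquad\forall i\neq j.
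\end{equation}
Define
\[
b_i:=k_i+gv_i,\qquad T:=\lfloor(g\delta)^{-\sigma}g^{-\beta}\rfloor,\qquad\rho:=\sqrt{g\delta T},\qquad\Delta:=\frac{\delta}{16(2T+1)}.
\]
Then $T\geq1$ and $\rho^2\leq(g\delta^2)^\beta\leq1$. If $q<\infty$, then $T\rho^q=(g\delta)^{q/2}T^{(q+2)/2}\leq\delta$, and hence
\begin{equation}\label{eq:Delta}
\Delta\geq\rho^q/48.
\end{equation}

Let $e_{il}$, for $1\leq i\leq N$ and $1\leq l\leq2T$, be orthonormal vectors in a second space $W$. We work in $\R^n=U\oplus W$. There are two kinds of {\it atoms} $a$, each with a center $c_a$ and a level $r_a$:
\[
\begin{array}{lll}
\text{public, } a=\{i,j\},\ i\neq j: & c_a=(k_i+k_j)/2, & r_a=\delta/16;\\[1mm]
\text{hidden, } a=(i,l): & c_a=k_i+\rho e_{il}, & r_a=\delta/16-l\Delta.
\end{array}
\]
For a probability vector $t$ on the atoms, let $c(t):=\sum_at_ac_a$, with components $c_U(t)$ and $c_W(t)$. Let $t_H$ be the restriction of $t$ to the hidden atoms. Set $p:=q$ if $q<\infty$ and $p:=2$ otherwise, and define
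\begin{gather}
r(t):=\sum_at_ar_a+\frac{1-\|c_U(t)\|^2}8-\frac{\Delta}{4p}\|t_H\|^p,\nonumber\\
\X:=\{c(t)+w:\ t\text{ a probability vector},\ \|w\|+\|w\|^2\leq r(t)\}.\label{def:X}
\end{gather}
The function $r$ is concave and does not depend on the vectors $e_{il}$. Since $r_a\geq\Delta$, we have $0<r\leq3/16$. Hence $\X$ is compact and convex, contains every $c(t)$, and lies in the ball of radius $2$ about the origin.

\begin{lemma}\label{lem:uc}
The set \eqref{def:X} is $(\alpha_0,p)$-uniformly convex for some $\alpha_0>0$. If $q<\infty$, then $\alpha_0$ can be chosen depending only on $q$.
\end{lemma}
\begin{proof}
The parallelogram law implies $\|\frac{y+y'}2\|^p+\|\frac{y-y'}2\|^p\leq\frac12(\|y\|^p+\|y'\|^p)$. The left-hand side below is concave in $\gamma$, so
\[
(1-\gamma)\|y\|^p+\gamma\|y'\|^p-\|(1-\gamma)y+\gamma y'\|^p\geq2^{1-p}\gamma(1-\gamma)\|y-y'\|^p.
\]
Let $x=c(t)+w$ and $x'=c(t')+w'$ be as in \eqref{def:X}, and let $(t_\gamma,w_\gamma):=(1-\gamma)(t,w)+\gamma(t',w')$. Since $\|c_W(t)-c_W(t')\|=\rho\|t_H-t_H'\|$, the slack $S:=r(t_\gamma)-\|w_\gamma\|-\|w_\gamma\|^2$ satisfies
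\[
S\geq\gamma(1-\gamma)\Big[\frac{\|c_U(t)-c_U(t')\|^2}8+\frac{2^{1-p}\Delta}{4p\rho^p}\|c_W(t)-c_W(t')\|^p+\|w-w'\|^2\Big].
\]
The three norms are at most $2$, and one of them is at least $\|x-x'\|/3$. So the bracket is at least $\alpha_1\|x-x'\|^p$, where $\alpha_1>0$ depends only on $p$ and on a lower bound for $\Delta/\rho^p$. The function $\|w\|+\|w\|^2$ is $5$-Lipschitz for $\|w\|\leq2$. Thus $\X$ contains the ball of radius $S/5$ about $(1-\gamma)x+\gamma x'$. The last claim follows from \eqref{eq:Delta}.
\end{proof}

In particular, the oracle answer to a nonzero query is unique. For the zero query, we let it be $(k_1+k_2)/2$. Let $\varrho$ be the inverse of $s\mapsto s+s^2$ on $[0,\infty)$. It is concave, and $1/3\leq\varrho'\leq1$ on $[0,1]$. For a unit vector $u$,
\begin{equation}\label{eq:answer}
\LMO(-u)=c(t)+\varrho(r(t))u,\quad\text{where $t$ maximizes}\quad\Omega(t):=\inner u{c(t)}+\varrho(r(t)).
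\end{equation}
Given integers $l_i\in[0,2T]$, call an atom {\it known} if it is public or equals $(i,l)$ with $l\leq l_i$. The next lemma says that a query exposes at most one new vector among all the chains.

\begin{lemma}\label{lem:chain}
For every unit vector $u$ there is an index $i^*$, determined by $u$ and the known atoms, with the following property. If $|\inner u{e_{il}}|\leq\Delta/10$ for all unknown atoms $(i,l)$, then the only unknown atom that can carry weight in a maximizer of $\Omega$ is $(i^*,l_{i^*}+1)$.
\end{lemma}
\begin{proof}
With $\vartheta:=\varrho'(r(t))\in[1/3,1]$, put $\phi_i(t):=\inner{u-\vartheta c_U(t)/4}{k_i}+\vartheta\delta/16$. The partial derivatives of the concave function $\Omega$ are
\[
\partial_{\{i,j\}}\Omega=\frac{\phi_i+\phi_j}2,\qquad\partial_{(i,l)}\Omega=\phi_i+\rho\inner u{e_{il}}-\vartheta\Delta(l+\xi_{il}),
\]
where $\xi_{il}:=\|t_H\|^{p-2}t_{(i,l)}/4\in[0,1/4]$. Let $t^0$ maximize $\Omega$ among the vectors supported on known atoms, and let $i^*$ maximize $\phi_i(t^0)$, with ties broken by a fixed rule. Under the hypothesis, at every $t$,
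\begin{equation}\label{eq:partials}
\partial_{(i,l)}\Omega<\phi_i\quad\text{if }l>l_i,\qquad\qquad\partial_{(i,l)}\Omega<\partial_{(i,l_i+1)}\Omega\quad\text{if }l>l_i+1.
\end{equation}
These follow from $\Delta/10<\vartheta\Delta$ and $\Delta/5<3\vartheta\Delta/4$, respectively.

Let $t^*$ be a global maximizer and $\theta^*:=\max_a\partial_a\Omega(t^*)$. Every atom in the support of $t^*$ attains this maximum. If an unknown atom $(i,l)$ is in the support, then \eqref{eq:partials} gives $l=l_i+1$ and $\phi_i(t^*)>\theta^*$. The public atoms give $\phi_i(t^*)+\phi_j(t^*)\leq2\theta^*$ for $j\neq i$. So the support contains at most one unknown atom.

Suppose that it contains one, say $a=(i,l_i+1)$. Let $\theta^0$ be the maximum of $\partial_b\Omega(t^0)$ over the known atoms $b$. By concavity and the optimality of $t^0$,
\[
0\leq\Omega(t^*)-\Omega(t^0)\leq\sum_bt_b^*\,\partial_b\Omega(t^0)-\theta^0\leq t_a^*\big(\partial_a\Omega(t^0)-\theta^0\big).
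\]
Hence $\phi_i(t^0)>\theta^0$ by \eqref{eq:partials}. The public atoms now give $\phi_j(t^0)<\theta^0$ for all $j\neq i$. Thus $i=i^*$.
\end{proof}

Next, we show that half of a chain is not enough to approach $b_i$.

\begin{lemma}\label{lem:gap}
Let $\Xi_i(x):=\frac12\|x-b_i\|^2-\frac12g^2\|v_i\|^2$. Then $\min_\X\Xi_i\leq g\delta/4$. If $x\in\X$ satisfies $|\inner x{e_{il}}|\leq\Delta/5$ for all $l>T$, then $\Xi_i(x)\geq g\delta/3$.
\end{lemma}
\begin{proof}
We have $\Xi_i(x)=\frac12\|x-k_i\|^2-g\inner{v_i}{x-k_i}$. At the feasible point $k_i+\frac\rho{2T}\sum_le_{il}$, this equals $\rho^2/(4T)=g\delta/4$.

For the second claim, let $u:=v_i-(\delta/\rho)\sum_le_{il}$, so that $\|u\|^2\leq2+2\delta/g\leq4$. Write $x=c(t)+w$ as in \eqref{def:X}. Since $1-\|c_U(t)\|^2\leq2\inner{k_i}{k_i-c(t)}$, we have $\|w\|\leq r(t)\leq\delta/16+\inner{k_i}{k_i-c(t)}/4$. Therefore
\[
\inner u{x-k_i}\leq\frac\delta8+\sum_at_a\inner{u-\tfrac12k_i}{c_a-k_i}\leq-\frac{7\delta}8.
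\]
Indeed, the inner product in the sum equals $-\delta$ for $a=(i,l)$, and it is at most $-\delta$ for all other atoms by \eqref{eq:sep}. With $x_l:=\inner x{e_{il}}$ and $g\delta/\rho=\rho/T$, it follows that
\[
\Xi_i(x)\geq\frac{7g\delta}8+\sum_{l=1}^{2T}\Big(\frac{x_l^2}2-\frac\rho Tx_l\Big)\geq\frac{7g\delta}8-\frac{\rho^2}{2T}-\frac{\rho\Delta}5\geq\frac{3g\delta}8-\frac{g\delta}{160}\geq\frac{g\delta}3.
\]
Here we used $\rho\leq g\sqrt T$ and $\Delta\leq\delta/(32T)$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $0\leq\zeta\leq\delta/(100g)$, and let $F$ be independent of the vectors $e_{il}$. Suppose that for each $i$ there is $\lambda^i$ in the unit simplex such that
\begin{equation}\label{eq:sandwich}
\frac{1-\zeta}2\|x-b_i\|^2\leq F_{\lambda^i}(x)-F_{\lambda^i}(b_i)\leq\frac{1+\zeta}2\|x-b_i\|^2,\qquad\forall x\in\R^n.
\end{equation}
If $\dim W$ is large enough, then for every method making at most $NT$ oracle calls there is a choice of $(e_{il})$ for which it returns a $(g\delta/20)$-Pareto set with probability at most $1/4$.
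\end{lemma}
\begin{proof}
Draw $(e_{il})$ uniformly among the orthonormal families in $W$. Run the method against the following simulated oracle, starting with all $l_i=0$. Given a nonzero query, normalize it to $-u$ and find the index $i^*$ of Lemma~\ref{lem:chain}. If $l_{i^*}<2T$, increase $l_{i^*}$ by one, which reveals one vector. Then answer by \eqref{eq:answer}, maximizing $\Omega$ over the atoms now known. At the end, some index has $l_i\leq T$; take the first such $i$. Let $y$ minimize $F_{\lambda^i}$ over $\conv P$, where $P$ is the output.

In the simulation, each query, each index $i^*$ and the final pair $(i,y)$ are functions of the random seed and the vectors revealed earlier. Conditionally on these data, each unrevealed vector $e$ is uniform on the unit sphere of a subspace of dimension at least $\dim W-NT$. For a unit vector $u$ determined by the same data, Chebyshev's inequality gives
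\[
\Pr\big(|\inner ue|>\Delta/10\big)\leq\frac{100}{\Delta^2(\dim W-NT)}.
\]
Apply this to every query, and to $y/\|y\|$ if $y\neq0$, paired with every vector unrevealed at that time. There are at most $2NT(NT+1)$ pairs. For $\dim W$ large, with probability at least $3/4$ none of these events occurs.

In that case, Lemma~\ref{lem:chain} and induction show that the simulated run coincides with the true run. If $P\not\subset\X$, the method fails. Otherwise $y\in\X$ and $\|y\|\leq2$, so Lemma~\ref{lem:gap} applies to $y$. With $A:=\frac12g^2\|v_i\|^2\leq g^2$, inequality \eqref{eq:sandwich} gives
\[
F_{\lambda^i}(y)-\min_\X F_{\lambda^i}\geq(1-\zeta)\Big(A+\frac{g\delta}3\Big)-(1+\zeta)\Big(A+\frac{g\delta}4\Big)\geq\frac{g\delta}{12}-3\zeta g^2>\frac{g\delta}{20}.
\]
Thus \eqref{def:pareto} fails at the minimizer of $F_{\lambda^i}$ over $\X$. Averaging over $(e_{il})$ gives a fixed choice with failure probability at least $3/4$.
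\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a simplex $\Sigma=\conv\{a_1,\ldots,a_m\}$ in the unit ball of $\R^d$, with $0$ in its interior. We first build instances with normalized parameters.

(i) Let $U=\R^d\times\R$, $g=1$, $\delta=20\eps$ and $\zeta=0$. For $\tau_i\in\Sigma$, set
\[
b_i:=(\tau_i,2),\qquad k_i:=b_i/\|b_i\|,\qquad v_i:=(\|b_i\|-1)k_i.
\]
Since $2\leq\|b_i\|\leq\sqrt5$, we have $\|v_i\|^2\leq2$ and $\inner{v_i-\frac12k_i}{k_i-k_j}\geq\frac14\|k_i-k_j\|^2$. The map $\tau_i\mapsto k_i$ is bi-Lipschitz on $\Sigma$. We can therefore choose $N\geq\delta^{-d/2}/C$ points with $\|k_i-k_j\|^2\geq8\delta$, and then \eqref{eq:sep} holds.

Let $F_j(x):=\frac12\|x-(a_j,2)\|^2$, and let $\lambda^i$ be the barycentric coordinates of $\tau_i$. Then \eqref{eq:sandwich} holds, and Lemma~\ref{lem:sum} gives $\mathcal N>NT\geq\eps^{-d/2-\sigma}/C$.

(ii) Fix $\zeta\in(0,1/100]$ with $(1+\zeta)/(1-\zeta)\leq L/\mu$, and let $g=\delta=\sqrt{20\eps}\leq1/4$. Choose $N\geq\delta^{-d}/C$ points $\tau_i\in\frac12\Sigma$ with $\|\tau_i\|\leq\zeta/4$ and mutual distances at least $24\delta/\zeta$. Let $U=\R^{d+1}\oplus\R^N$, and let $w_1,\ldots,w_N$ be an orthonormal basis of the second summand. Set
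\[
z_i:=\big(\tau_i,\sqrt{1-\|\tau_i\|^2}\big),\qquad k_i:=\sqrt{1-4\delta^2}\,z_i+2\delta w_i,\qquad v_i:=\tfrac12k_i+w_i.
\]
Then $\|v_i\|^2=5/4+2\delta\leq2$ and $\inner{w_i}{k_i-k_j}=2\delta$, so \eqref{eq:sep} holds. Also $b_i=Az_i+Bw_i$, where $A\in[1/2,2]$ and $B\in[0,4\delta]$ do not depend on $i$.

Let $\Pi$ be the orthogonal projection onto the first $d$ coordinates, so that $\Pi b_i=A\tau_i\in\Sigma$. The function $\sqrt{1-\|\tau\|^2}$ is $(\zeta/2)$-Lipschitz for $\|\tau\|\leq\zeta/4$. Hence, for $i\neq j$,
\begin{equation}\label{eq:slope}
\|(I-\Pi)(b_i-b_j)\|\leq\frac{A\zeta}2\|\tau_i-\tau_j\|+6\delta\leq\zeta\|\Pi(b_i-b_j)\|.
\end{equation}
Consider the triples $(b_i,\Pi b_i,\frac12\|\Pi b_i\|^2)$, with $\mu'=1-\zeta$ and $L'=1+\zeta$. In the inequality of Lemma~\ref{lem:THG}, the left-hand side minus the right-hand side equals
\[
\frac\zeta4\|\Pi(b_i-b_j)\|^2-\frac{1-\zeta^2}{4\zeta}\|(I-\Pi)(b_i-b_j)\|^2,
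\]
which is nonnegative by \eqref{eq:slope}. Let $f$ be the resulting function on $\R^n$, chosen independently of $(e_{il})$, and put $F_j(x):=f(x)-\inner{a_j}{\Pi x}$. If $\lambda^i$ are the barycentric coordinates of $\Pi b_i$, then $\nabla F_{\lambda^i}(b_i)=0$, which implies \eqref{eq:sandwich}. Lemma~\ref{lem:sum} gives
\[
\mathcal N>NT\geq\delta^{-d-2\sigma-\beta}/C\geq\eps^{-d/2-\sigma-\beta/2}/C.
\]

In both constructions, $\X$ has diameter at most $4$ and $\|\nabla F_j\|\leq10$ on $\X$. To meet the prescribed parameters, replace $\X$ by $\gamma\X$ and $F$ by $\frac{\mu\gamma^2}{1-\zeta}F(\cdot/\gamma)$. The new objectives are $\mu$-strongly convex and have $L$-Lipschitz gradients. The diameter and the gradient bound are proportional to $\gamma$, and for $q<\infty$ the constant of Lemma~\ref{lem:uc} becomes $\alpha_0\gamma^{1-q}$. Thus {\bf(A1)} and {\bf(A2)} hold for a sufficiently small $\gamma>0$ that does not depend on $\eps$. This rescaling changes the accuracy only by a constant factor.
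\end{proof}

\begin{remark}
In construction (i), before rescaling, the $(d+1)$-st coordinate of every point of $\X$ is at most $19/16$. Hence $|\tilde\theta|\geq13/16$ on $\X$. So the lower bound (i) already holds in the fast regime of Remark~\ref{rem:theta}, for a fixed $\theta_0>0$. Under {\bf(A3)}, keeping $\X$ away from the unconstrained Pareto set in this way does not improve the order of complexity of the front.
\end{remark}

\section{Conclusion}\label{sec:final}

We determined the order, as $\eps\to0$, of the number of linear minimizations needed to approximate the Pareto front of a strongly convex multiobjective problem, for every number of objectives and every exponent of uniform convexity. With Lipschitz Hessians, the cost of the degenerate weighted sums is fully amortized, and over strongly convex sets each point of the front costs $\Oc(1)$ calls on average. With Lipschitz gradients alone, no such saving is possible.

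The results are for the Euclidean norm, and the lower bounds use a dimension that grows polynomially in $1/\eps$. We did not optimize the constants, which are at least exponential in $m$. The complexity for H\"older continuous Hessians remains open.

\end{document}
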